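\documentclass[a4paper,11pt]{article}

\usepackage[top=2cm,bottom=2cm,left=2cm,right=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{bm,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}

\title{System-independent tuning in control based continuation of limit cycles: a homotopy criterion for fixed-gain controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gourc et al.\ found system-independent tuning rules for the control based continuation of weakly nonlinear oscillators with one degree of freedom. We determine when system-independent tuning is possible for exactly non-invasive controllers that have finite memory and apply the same linear gains at every period. Stability is local, and the limit cycles form a compact family. Each cycle is a regular solution of the arclength problem, and its linearization is controllable and observable at every point. One tuning stabilizes the family if and only if the shooting Jacobian, as a function of the impulse response, is stably homotopic to a constant. More generally, the least number of tunings is a Lusternik--Schnirelmann category. For oscillators with $d$ measured degrees of freedom and a fixed direction of continuation, the worst-case number is $1,4,9,12,21$ for $d=1,\dots,5$. For all $d$ it lies between $d\log_2d-O(d)$ and $2d^2-3d+2$. With two degrees of freedom of which only one is measured, it is unbounded.
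\end{abstract}

\section{Introduction}

Control based continuation measures a bifurcation diagram, unstable branches included, directly on an experiment. Its main appeal is that it needs no model. In the formulation of Sieber and Krauskopf \cite{sk}, a feedback loop stabilizes the response while quasi-Newton iterations adjust the control target until the control vanishes. Since Jacobians are hard to measure, later methods use fixed point iterations \cite{bs}, phase-locked loops or arclength controllers, as reviewed in \cite{raze}. These methods have gains, and they remain model-free only if the gains can be chosen without knowing the system.

Gourc, Caron, Silva, Vergez and Cochelin \cite{gourc} studied this question for limit cycles. Their controller combines derivative feedback, an integral phase controller and an integral arc controller. For weakly nonlinear oscillators with one degree of freedom, averaging gives tuning rules that do not depend on the oscillator, and the sign of one gain selects the direction of continuation. The controller is non-invasive on the first harmonic only. One would like to know whether system-independent tuning survives exact non-invasiveness, strong nonlinearity and additional degrees of freedom.

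For a single orbit, much is known from time-delayed feedback. The odd-number limitation \cite{nakajima} is a sign condition on a determinant. It fails in its original form for autonomous systems \cite{fiedler} but holds in modified forms \cite{hooton,dewolff}. Sieber \cite{sieber} proved that a generic orbit can be stabilized by extended time-delayed feedback, with an impulsive gain computed from the model. For families of systems, Luo and Miller \cite{luo} and Miller \cite{miller} built one linear periodic controller for a compact set of linear time-invariant plants. The equilibrium is known in that problem, so non-invasiveness is not an issue. The unmixing problem \cite{martensson} asks for a finite list of gain matrices of which one makes any given invertible matrix stable. Topology has been used in robust stability \cite{jonckheere}, in obstructions to stabilization \cite{kvalheim} and to count local rules in motion planning \cite{farber}. We know of no earlier necessary and sufficient condition for one non-invasive controller to stabilize a family of limit cycles.

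We give such a condition for controllers with finite memory and fixed linear gains. It concerns local exponential stability of compact families of limit cycles, under the regularity, controllability and observability assumptions (H1)--(H3) below. No weak nonlinearity is assumed.
\begin{itemize}
\item A common tuning exists exactly when a class in real K-theory, defined by the shooting Jacobian, is trivial. The odd-number sign is the lowest part of this class. The class also gives the least number of tunings that cover the family (Theorem \ref{th:main}).
\item For $d$ measured degrees of freedom and a fixed direction of continuation, the worst-case number is an invariant of the rotation group $SO(2d-1)$. It equals one only for $d=1$ (Theorem \ref{th:count}). The lower bound is attained by weakly nonlinear cubic oscillators and also applies to averaged controllers of the type used in \cite{gourc} (Proposition \ref{pr:avg}).
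\item If one of two degrees of freedom is not measured, no fixed number of tunings suffices for all compact families (Theorem \ref{th:hidden}).
\end{itemize}
The tunings depend on the family, which represents the prior knowledge about the experiment. To construct them we borrow short probing signals and polynomial approximation from \cite{luo,miller}, and low-gain integral control from \cite{davison}. The step that yields non-invasiveness is the conversion of a homotopy of matrices into a cascade of integrators.

Section \ref{sec:design} defines the controllers. Section \ref{sec:theory} proves the criterion, and Section \ref{sec:osc} applies it to oscillators.

\section{Problem statement and design of the controller}\label{sec:design}

We consider a smooth system
\begin{equation}\label{eq:plant}
\dot x=f(x,\mu,u),\qquad y=h(x),
\end{equation}
with state $x\in\R^n$ and bifurcation parameter $\mu\in\R$. The input $u$ and the output $y$ may be scalars or vectors. The amplitude $a$ is the value of $\dot y_1$ at an upward zero crossing of the first output $y_1$. For $y_1=a\sin t$ this is the usual amplitude. The controller should
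\begin{itemize}
\item stabilize a limit cycle lying on a prescribed circle of the $(\mu,a)$ plane,
\item apply no control on that cycle, whose waveform and period are unknown,
\item use the same gains at every period.
\end{itemize}
Following \cite{gourc}, we divide it into three parts.

\subsection{Phase controller}

The controller holds an estimate $\tau$ of the period and generates a phase by $\dot\theta=1/\tau$. A \emph{lap} starts at $\theta=0$ and ends at the upward zero crossing of $y_1$ near $\theta=1$. If this crossing occurs at $\theta_*$, we reset
\begin{equation}\label{eq:phase}
\tau\mapsto\tau+\tau(\theta_*-1),\qquad\theta\mapsto0 .
\end{equation}

\subsection{Arc controller}

As in \cite{raze,gourc}, the parameter and the target amplitude move on a circle,
\[
\mu(\eta)=\mu_0+\Delta\cos\eta,\qquad G(\eta)=G_0+\Delta\sin\eta,\qquad\Delta>0 .
\]
At the end of each lap the amplitude is measured and we reset
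\begin{equation}\label{eq:arc}
\eta\mapsto\eta+a-G(\eta).
\end{equation}

\subsection{Feedback controller}

The feedback acts through $u$ and may also correct $\eta$ and $\tau$ during the lap. With primes denoting derivatives in $\theta$, the state $z=(x,\eta,\tau)$ and the available signals $Y$ satisfy
\begin{equation}\label{eq:ext}
x'=\tau f(x,\mu(\eta),u),\quad\eta'=u_\eta,\quad\tau'=\tau u_\tau,\qquad Y=(y,\mu(\eta),G(\eta),\tau).
\end{equation}
Choose finitely many column vectors $\psi_j(\theta)$, called shapes, and row vectors $\chi_i(\theta)$, called weights. All are smooth with compact support in $(0,1)$. During lap $k$, the inputs and the readings are
\[
(u,u_\eta,u_\tau)=\sum_jv_k^j\psi_j(\theta),\qquad o_k^i=\int\chi_i(\theta)Y(\theta)\,d\theta .
\]
The control law has a memory $\xi$ of any finite dimension:
\begin{equation}\label{eq:law}
\xi_{k+1}=K_1\xi_k+K_2o_k,\qquad v_k=K_3\xi_k+K_4o_k .
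\end{equation}
It must be \emph{causal}: $(K_4)_{ji}=0$ unless the support of $\chi_i$ lies entirely before that of $\psi_j$. It must also be \emph{non-invasive}. Since the waveform is unknown, this means that any readings $o$ that repeat from lap to lap have a rest state $\xi=So$ with zero control. Thus, for some matrix $S$,
\begin{equation}\label{eq:noninv}
K_1S+K_2=S,\qquad K_3S+K_4=0 .
\end{equation}
A \emph{tuning} is a choice of shapes, weights and gains with these two properties. Sampled versions of time-delayed feedback, of extended time-delayed feedback and of fixed point iteration on the control target all have this form.

\subsection{Summary}

A \emph{target} consists of a system (\ref{eq:plant}), a circle, an angle $\tilde\eta$ and a $T$-periodic solution $\tilde x$ for $\mu=\mu(\tilde\eta)$ and $u=0$, subject to the following assumptions.
\begin{itemize}
\item[(H1)] At $t=0$ we have $y_1=0$ and $\dot y_1=G(\tilde\eta)>0$.
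\item[(H2)] Let $P(x,\mu)$ be the return map to the section $y_1=0$ after one lap. The solutions of $\delta x=P_x\delta x+P_\mu\delta\mu$ form a line, whose image in the $(\mu,a)$ plane is a line transverse to the circle.
\item[(H3)] Along the cycle, no nonzero solution of $\delta\dot x=f_x\delta x$ makes $h_x\delta x$ vanish to infinite order at some time. No nonzero solution of $\dot\ell=-\ell f_x$ makes $\ell f_u$ vanish to infinite order at some time.
\end{itemize}
Assumption (H2) is the usual regularity condition of arclength continuation. It allows folds and any number of unstable multipliers. Assumption (H3) expresses the rank conditions of \cite{silverman}. For analytic systems it is ordinary observability and controllability of the linearization.

A \emph{compact family} is a family of targets indexed by a compact metric space $X$, with fixed dimensions. All data depend continuously on $p\in X$, and for $f$ and $h$ this holds locally uniformly with all derivatives.

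The point $\tilde z=(\tilde x(0),\tilde\eta,T)$ is fixed by the lap map when $v=0$. Let $\tilde o$ be its readings. By Eq.~(\ref{eq:noninv}), $(\tilde z,S\tilde o)$ is a fixed point of the controlled lap map, and the control vanishes identically there. The tuning \emph{stabilizes} the target if the Jacobian $\Psi$ at this point is stable, meaning that its spectral radius is less than one. Nearby motions then converge exponentially to the uncontrolled limit cycle.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Linearized equations}

From now on $z,\xi,o$ denote deviations from the fixed point, unless stated otherwise. Let $\Phi(\theta)$ be the fundamental matrix of the linearization of Eq.~(\ref{eq:ext}), with $\Phi(0)=I$. Let $\alpha(\theta)$ be the output matrix times $\Phi(\theta)$, and let $\beta(\theta)$ be $\Phi(\theta)^{-1}$ times the input matrix. The impulse response is $\alpha(\theta)\beta(s)$ for $0\le s\le\theta\le1$.

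Let $M$ be the Jacobian of the lap map for $v=0$, including the resets. The inputs vanish near the end of the lap, so
\begin{equation}\label{eq:lin}
z_{k+1}=M(z_k+Bv_k),\qquad o_k=Cz_k+Dv_k,
\end{equation}
where
\[
B_j=\int\beta\psi_j,\qquad C_i=\int\chi_i\alpha,\qquad D_{ij}=\iint_{s<\theta}\chi_i(\theta)\alpha(\theta)\beta(s)\psi_j(s)\,ds\,d\theta .
\]
If $(K_4D)_{jl}\ne0$, the support of $\psi_l$ begins strictly before that of $\psi_j$. Hence $K_4D$ is nilpotent, and $\Psi$ is a polynomial in the entries of $M,B,C,D$.

A fixed vector of $M$ is a solution of the linear equation in (H2) whose image is tangent to the circle, its $\tau$ component being determined by the others. Therefore (H2) is equivalent to the invertibility of $I-M$.

Assumption (H3) passes to Eq.~(\ref{eq:ext}). Indeed, if $\alpha z$ vanishes to infinite order at some phase, the outputs $\mu,G,\tau$ give $\delta\eta=\delta\tau=0$, and (H3) gives $\delta x=0$. If $\ell\beta$ vanishes to infinite order, (H3) shows that the $x$ component of the adjoint solution $\ell\Phi^{-1}$ is zero. The inputs $u_\eta,u_\tau$ show the same for its other two components. By compactness there is an integer $\nu$ such that
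\[
\cO(\theta)=\begin{pmatrix}\alpha\\ \vdots\\ \alpha^{(\nu)}\end{pmatrix}\ \text{is injective},\qquad
\cR(\theta)=\begin{pmatrix}\beta&\cdots&\beta^{(\nu)}\end{pmatrix}\ \text{is surjective},
\]
for all $p\in X$ and $\theta\in[0,1]$. Without an argument, $\cO$ means $\cO(0)$ and $\cR$ means $\cR(1)$. We write $\cO^+=(\cO^T\cO)^{-1}\cO^T$ and $\cR^+=\cR^T(\cR\cR^T)^{-1}$.

\subsection{Uncontrolled system}

Two targets are \emph{equivalent} if they have the same impulse response. The entries of the matrices $\alpha^{(i)}(\theta)\beta^{(j)}(\theta)$, for $i,j\ge0$ and $\theta\in[0,1]$, are the \emph{Markov parameters}. The next lemma is the classical uniqueness of minimal realizations, extended to the resets.

\begin{lemma}\label{le:equiv}
Two targets $p,\bar p$ are equivalent if and only if their Markov parameters agree. In that case there is a constant invertible matrix $\Sigma$ with
\[
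\alpha_{\bar p}=\alpha_p\Sigma^{-1},\qquad\beta_{\bar p}=\Sigma\beta_p,\qquad M_{\bar p}=\Sigma M_p\Sigma^{-1}.
\]
\end{lemma}

\begin{proof}
The Markov parameters are derivatives of the impulse response. Conversely, suppose that they agree. At each phase $\theta$ we have $\cO_{\bar p}\cR_{\bar p}=\cO_p\cR_p$. The matrix $\Sigma(\theta)=\cO_{\bar p}(\theta)^+\cO_p(\theta)$ therefore satisfies $\cR_{\bar p}=\Sigma\cR_p$. It is thus invertible, and $\cO_{\bar p}\Sigma=\cO_p$. The identity $\cO_{\bar p}\cR_{\bar p}'=\cO_p\cR_p'$ gives $\cR_{\bar p}'=\Sigma\cR_p'$. Hence $\Sigma'\cR_p=0$ and $\Sigma$ is constant. This proves equivalence and the first two formulas.

By periodicity $\cO(1)=\cO(0)\Phi(1)$, so $\Phi_{\bar p}(1)=\Sigma\Phi_p(1)\Sigma^{-1}$. Now evaluate $\alpha,\beta$ and their derivatives at $\theta=0$. Let $\alpha_1,\alpha_G,\alpha_\tau$ be the rows for $y_1,G,\tau$, and let $\beta_\eta,\beta_\tau$ be the columns for $u_\eta,u_\tau$. By Eq.~(\ref{eq:ext}), $T=\alpha_\tau\beta_\tau$, and the velocity of the cycle is $F=(Tf,0,0)=-\beta_\tau'$. The variations of $\theta_*$ and of the state at the crossing are
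\[
\vartheta=-\frac{\alpha_1\Phi(1)z}{\alpha_1F},\qquad\zeta=\Phi(1)z+\vartheta F .
\]
Since $a=y_1'/\tau$, the resets give
\[
Mz=\zeta+\vartheta\beta_\tau+\left(\frac{\alpha_1'\zeta}{T}-\frac{(\alpha_1F)(\alpha_\tau\zeta)}{T^2}-\alpha_G\zeta\right)\beta_\eta .
\]
This expression involves only $\alpha$, $\beta$ and $\Phi(1)$, and the third formula follows.
\end{proof}

Let $\bar X$ be the quotient of $X$ by equivalence. It is compact, and it is Hausdorff because the Markov parameters are continuous and separate its points. For equivalent targets, $\cO_{\bar p}^+=\Sigma\cO_p^+$ and $\cR_{\bar p}^+=\cR_p^+\Sigma^{-1}$. Hence
\begin{equation}\label{eq:J}
J=I-\cO M\cO^+
\end{equation}
is a continuous function on $\bar X$. It is the shooting Jacobian $I-M$ written in output coordinates, and $\det J=\det(I-M)\ne0$.

Two continuous, real, invertible matrix functions $A,A'$ on a space $V$ are \emph{stably homotopic} if $A\oplus I$ and $A'\oplus I$ are homotopic through such functions, for suitable identity blocks. The classes $[A]$ form an abelian group under $\oplus$. For compact $V$ this is the group $KO^{-1}(V)$ \cite{karoubi}. We need three standard rules.
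\begin{itemize}
\item[(R1)] $[AA']=[A]+[A']$. The class of a block triangular matrix is the sum of the classes of its diagonal blocks.
\item[(R2)] If $A$ is stable at every point, then $[I-A]=0$, by the homotopy $I-tA$.
\item[(R3)] If $A,A'$ are rectangular and $I-AA'$ is invertible, then $[I-AA']=[I-A'A]$. These are the two Schur complements of $\left(\begin{smallmatrix}I&A\\A'&I\end{smallmatrix}\right)$.
\end{itemize}
We call $A$ \emph{trivial} if it is stably homotopic to a constant matrix. Let $\kappa(A)$ be the least number of open sets that cover $V$ and on each of which $A$ is trivial. This is the unnormalized Lusternik--Schnirelmann category of $A$ as a map to the stable orthogonal group. It is finite for compact $V$. It is unchanged when a trivial class is added, and it does not increase under pull-back.

\begin{theorem}\label{th:main}
Consider a compact family of targets, satisfying (H1)--(H3). A single tuning stabilizes all of them if and only if $J$ is trivial on $\bar X$. More generally, the least number of tunings such that each target is stabilized by at least one of them is $\kappa(J)$.
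\end{theorem}

When $\bar X$ has two points, triviality says that $\det(I-M)$ has the same sign at both. This is a relative form of the odd-number limitation. When $\bar X$ is a sphere of dimension $j\ge1$, the obstruction lies in $\Z_2,0,\Z,0,0,0,\Z,\Z_2$ for $j\equiv1,\dots,8$ modulo $8$, by Bott periodicity \cite{karoubi}.

\subsection{Controlled system}

\subsubsection{Necessary condition for stability}

\begin{proposition}\label{pr:nec}
The targets stabilized by a given tuning form the preimage of an open set $V\subset\bar X$. On $V$, the function $J$ is trivial and $\det J\,\det(I-K_1)>0$.
\end{proposition}

\begin{proof}
The matrix $\bar\Psi=(\cO\oplus I)\Psi(\cO^+\oplus I)$ has the same nonzero eigenvalues as $\Psi$. It describes the loop formed by Eq.~(\ref{eq:law}) and
\[
\bar z_{k+1}=\cO M\cO^+\bar z_k+\cO MBv_k,\qquad o_k=C\cO^+\bar z_k+Dv_k .
\]
By Lemma \ref{le:equiv}, these four coefficient matrices are continuous functions on $\bar X$. So is $\bar\Psi$, which proves the first claim.

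Given any $(\bar z,\bar\xi)$, put $v=K_3\bar\xi$, $o=C\cO^+\bar z+Dv$ and $\xi=\bar\xi+So$. By Eq.~(\ref{eq:noninv}), $K_3\xi+K_4o=v$. Thus $v$ and $o$ are the loop signals in the state $(\bar z,\xi)$. The same equation gives $\xi-K_1\xi-K_2o=(I-K_1)\bar\xi$. In matrix form,
\begin{equation}\label{eq:factor}
(I-\bar\Psi)\begin{pmatrix}I&0\\SC\cO^+&I+SDK_3\end{pmatrix}
=\begin{pmatrix}J&-\cO MBK_3\\0&I-K_1\end{pmatrix}.
\end{equation}
The matrix $SDK_3$ is nilpotent because $K_3SD=-K_4D$ is. On $V$, both factors on the left therefore have class zero and positive determinant, by (R1) and (R2). Hence $[J]=-[I-K_1]$, and $I-K_1$ is constant.
\end{proof}

\subsubsection{Probing signals}

The next two lemmas adapt the idea of \cite{luo,miller}: a short probe makes the system itself multiply a signal by one of its Markov parameters.

\begin{lemma}\label{le:probe}
Let $\lambda_1,\lambda_2,\dots$ be a finite list of Markov parameters at phases $\theta_1\le\theta_2\le\cdots$, and let $\Lambda=\operatorname{diag}(\lambda_l)$. There is a sequence of choices of weights and shapes, with $o=(o^r,o^\lambda)$ and $v=(v^\lambda,v^w)$, along which the matrices of Eq.~(\ref{eq:lin}) converge uniformly on $X$ to those of
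\begin{equation}\label{eq:ideal}
z_{k+1}=M(z_k+\cR v_k^w),\qquad o_k^r=\cO z_k,\qquad o_k^\lambda=\Lambda v_k^\lambda .
\end{equation}
The supports for $o^r$ come first, those for the pairs $(o^{\lambda_l},v^{\lambda_l})$ follow in the order of the list, and those for $v^w$ come last.
\end{lemma}

\begin{proof}
For an interval $I$, take a smooth function $\rho_I\ge0$ with integral one and support inside $I$. Put $\delta_I^i=(-1)^i\rho_I^{(i)}$. As $I$ shrinks toward a point $\theta_0$,
\[
\int\delta_I^i\varphi=\int\rho_I\varphi^{(i)}\longrightarrow\varphi^{(i)}(\theta_0),
\]
uniformly for $\varphi$ bounded in $C^{i+1}$.

Choose disjoint intervals in $(0,1)$ in the following order: $I_r$, then $I_{l1},I_{l2},I_{l3},I_{l4}$ for each $l$, then $I_w$. Let them shrink toward $0$, $\theta_l$ and $1$, respectively. Let $\bm e,\bar{\bm e}$ denote coordinate vectors. For $o^r$ use all weights $\delta_{I_r}^i\bm e^T$, and for $v^w$ use all shapes $\delta_{I_w}^j\bar{\bm e}$, with $i,j\le\nu$. The corresponding blocks of $C$ and $B$ tend to $\cO$ and $\cR$. For $\lambda_l=\bm e^T\alpha^{(i)}(\theta_l)\beta^{(j)}(\theta_l)\bar{\bm e}$, use the \emph{probe}
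\[
\chi_l=(\delta_{I_{l3}}^i-\delta_{I_{l1}}^i)\bm e^T,\qquad\psi_l=(\delta_{I_{l2}}^j-\delta_{I_{l4}}^j)\bar{\bm e}.
\]
Then $\int\chi_l\alpha\to0$ and $\int\beta\psi_l\to0$. In $D_{ll}$ only $s\in I_{l2}$ and $\theta\in I_{l3}$ contribute, so $D_{ll}\to\lambda_l$. Every other entry of $D$ is zero, or is a product $(\int\chi\alpha)(\int\beta\psi)$ of bounded factors of which at least one belongs to a probe. These entries tend to zero.
\end{proof}

\begin{lemma}\label{le:wire}
Every continuous matrix function on $\bar X$ is a uniform limit of functions
\begin{equation}\label{eq:wire}
Q=L_4+L_3\Lambda(I-L_1\Lambda)^{-1}L_2,
\end{equation}
where $\Lambda$ is as in Lemma \ref{le:probe}, the $L_i$ are constant and $L_1$ is strictly lower triangular.
\end{lemma}

\begin{proof}
By the Stone--Weierstrass theorem, it suffices to represent a matrix of polynomials in the Markov parameters. Equation (\ref{eq:wire}) describes the network
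\[
v=L_1o+L_2c,\qquad o=\Lambda v,\qquad Qc=L_3o+L_4c .
\]
Put the constant terms in $L_4$. For each other monomial in entry $(i,j)$, create a chain with one multiplier for each factor, ordered by phase. Feed $c_j$ to the first multiplier and the output of each multiplier to the next. Add the last output, times the coefficient of the monomial, to $(Qc)_i$. Finally sort all multipliers by phase, keeping the order within each chain. Then $L_1$ is strictly lower triangular.
\end{proof}

\subsubsection{Cascade of integral controllers}

Each stage of the following lemma is the low-gain argument of \cite{davison}. Repeating it lets a controller follow a whole path of steady-state constraints.

\begin{lemma}\label{le:cascade}
Consider a stable discrete-time linear system, continuous in $p\in X$, with input $b$, output $s$ and static gain $\Gamma$. Let $R_t$, $0\le t\le1$, be a continuous path of matrices independent of $p$. Suppose that $R_0\Gamma=I$ and that $R_t\Gamma$ is invertible for all $t$ and $p$. Then there are $0=t_0<\dots<t_{n_1}=1$ and gains $\gamma_j>0$ such that the integrators
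\begin{equation}\label{eq:cascade}
b^{j-1}_{k+1}=b^{j-1}_k+\gamma_j\,(b^j_k-R_{t_j}s_k),\quad j=1,\dots,n_1,\qquad b^0=b,\quad b^{n_1}=0,
\end{equation}
give a stable loop for every $p$.
\end{lemma}

\begin{proof}
By compactness, choose the $t_j$ so that $\|(R_{t_j}\Gamma)(R_{t_{j-1}}\Gamma)^{-1}-I\|\le1/2$ on $X$. We show by induction that the system with the first $j$ integrators, driven by $b^j$, is stable and has $R_{t_j}s=b^j$ in steady state. This holds for $j=0$.

Assume it for $j-1$. Let $\mathcal G(\lambda)$ be the transfer matrix from $b^{j-1}$ to $R_{t_j}s$. In steady state $s=\Gamma b^0$, so $\mathcal G(1)=(R_{t_j}\Gamma)(R_{t_{j-1}}\Gamma)^{-1}$. Suppose that closing the next integrator produces an eigenvalue with $|\lambda|\ge1$. Then some vector $b\ne0$ satisfies
\[
(\lambda-1)b=-\gamma_j\mathcal G(\lambda)b .
\]
The function $\mathcal G$ is bounded on $X\times\{|\lambda|\ge1\}$, so $\lambda=1+O(\gamma_j)$ uniformly. For small $\gamma_j$ we thus have $\|\mathcal G(\lambda)-I\|\le3/4$. It follows that $|\lambda-1+\gamma_j|\le3\gamma_j/4$, so $|\lambda|\le1-\gamma_j/4$, a contradiction. The steady-state relation is immediate from Eq.~(\ref{eq:cascade}).
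\end{proof}

\subsubsection{Fixed points and stability}

\begin{proposition}\label{pr:suf}
If $J$ is trivial on $\bar X$, one tuning stabilizes the whole family.
\end{proposition}

\begin{proof}
We design the gains for the limit system (\ref{eq:ideal}). We use two groups of probes, $o^\lambda=\Lambda v^\lambda$ and $\hat o=\hat\Lambda\hat v$. They are merged by phase, keeping the order within each group.

\emph{Step 1: feedback on the error.} The function $Q_*=-\cR^+\cO^+$ is continuous on $\bar X$. Approximate it by a function $Q$ of the form (\ref{eq:wire}), which defines the first group of probes. Introduce a reference $c=(c^r,c^\lambda)$ and the errors $e^r=c^r-o^r$ and $e^\lambda=c^\lambda-o^\lambda$. Apply the causal feedback
\begin{equation}\label{eq:inner}
v^\lambda=-L_1e^\lambda-L_2e^r,\qquad v^w=-L_3e^\lambda-L_4e^r .
\end{equation}
For $c=0$ this gives $v^w=Qo^r$ and $z_{k+1}=M(I+\cR Q\cO)z_k$. Since $I+\cR Q_*\cO=0$, the loop is stable on all of $X$ when $Q$ is close to $Q_*$.

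\emph{Step 2: the static gain.} In steady state $o^r=\Pi v^w$, with $\Pi=\cO(I-M)^{-1}M\cR$. Hence
\[
c=He,\qquad H=\begin{pmatrix}I-\Pi L_4&-\Pi L_3\\-\Lambda L_2&I-\Lambda L_1\end{pmatrix},
\]
and $H$ is a function on $\bar X$. The matrix $\Lambda L_1$ is nilpotent, and the Schur complement of the lower right block is $I-\Pi Q$. Multiplication by Eq.~(\ref{eq:J}) shows that
\[
I-\Pi Q_*=I+\cO(I-M)^{-1}M\cO^+=J^{-1}.
\]
For $Q$ close to $Q_*$, the matrix $H$ is therefore invertible and $[H^{-1}]=[J]$. We fix such a $Q$.

Since $J$ is trivial, there is a constant diagonal matrix $E$ with entries $\pm1$ such that $A=H^{-1}\oplus E$ is homotopic to $I$ on $\bar X$. Append components $c^0$ to $c$ and components $e^0=Ec^0$ to $e$. The steady-state relation becomes $e=Ac$.

\emph{Step 3: a path of constraints.} Subdividing the homotopy gives functions $A_0=I,A_1,\dots,A_{n_2}=A$ such that every convex combination of two consecutive ones is invertible. This property survives small perturbations. Apply Lemma \ref{le:wire} to the matrix obtained by stacking the intermediate $A_i$. We may then assume that
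\[
A_i=\hat L_4^i+\hat L_3^i\hat\Lambda(I-\hat L_1\hat\Lambda)^{-1}\hat L_2,\qquad0<i<n_2 .
\]
This defines the second group of probes. Regard the loop of Step 1 as a stable system with input $b=(c,\hat v)$ and output $s=(c,\hat v,e,\hat o)$. Put
\[
\sigma_0=c,\qquad\sigma_i=\hat L_4^ic+\hat L_3^i\hat o\quad(0<i<n_2),\qquad\sigma_{n_2}=e,\qquad\varrho=\hat v-\hat L_1\hat o-\hat L_2c .
\]
These are linear functions of $s$ whose coefficients do not depend on $p$. Define $R_ts$ by linear interpolation along
\[
(c,\hat v)\to(\sigma_0,\varrho)\to(\sigma_1,\varrho)\to\dots\to(\sigma_{n_2},\varrho)\to(e,\hat v).
\]
Clearly $R_0\Gamma=I$. To see that the square matrix $R_t\Gamma$ is invertible, suppose that $R_ts=0$ in a steady state, where $e=Ac$ and $\hat o=\hat\Lambda\hat v$.

On the first and last segments, the first component gives $c=0$. The second reads $(I-\varsigma\hat L_1\hat\Lambda)\hat v=0$ for some $\varsigma\in[0,1]$, so $\hat v=0$. On the other segments, $\varrho=0$ gives $\hat v=(I-\hat L_1\hat\Lambda)^{-1}\hat L_2c$, and hence $\sigma_i=A_ic$ for all $i$. A convex combination of two consecutive $A_i$ then annihilates $c$. Again $c=0$ and $\hat v=0$.

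Lemma \ref{le:cascade} now provides integrators (\ref{eq:cascade}) that stabilize the limit system for every $p$. Together with Eq.~(\ref{eq:inner}) they form a law (\ref{eq:law}) with memory $\xi=(b^0,\dots,b^{n_1-1})$. It is causal because $\hat v$ is read from memory.

\emph{Step 4: non-invasiveness.} Let $(o^r,o^\lambda,\hat o)$ be arbitrary constant readings. Set $c=(o^r,o^\lambda,0)$, $\hat v=0$ and $b^j=R_{t_j}s$. Then $e=0$, so $R_1s=0$, in agreement with $b^{n_1}=0$. All integrators are at rest and all inputs vanish. This rest state is linear in the readings, which proves Eq.~(\ref{eq:noninv}).

Finally, keep all gains fixed and use Lemma \ref{le:probe}. The matrices $\Psi$ converge uniformly on $X$ to a continuous family of stable matrices. They are therefore all stable for sufficiently short intervals. Equation (\ref{eq:noninv}) involves only the gains, so it remains exact.
\end{proof}

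\begin{proof}[Proof of Theorem \ref{th:main}]
By Proposition \ref{pr:nec}, at least $\kappa(J)$ tunings are needed. Conversely, take an open cover of $\bar X$ by $\kappa(J)$ sets on which $J$ is trivial. Since $\bar X$ is compact Hausdorff, it can be shrunk to a cover by as many compact sets. Apply Proposition \ref{pr:suf} to the preimage of each.
\end{proof}

On a compact family stabilized by one tuning, the basins of attraction contain balls of a common radius. A continuous path of targets of one system is thus followed by moving the center of the circle in small steps and letting the transients decay. If the targets on the path are pairwise inequivalent, $\bar X$ is an interval. One tuning then serves the whole path, including its folds.

\section{Application to oscillators}\label{sec:osc}

The lower bounds below use the standard cup-length estimate \cite{clot}, with coefficients in $\Z_2$. Let $A$ take values in $SO(m)$. Suppose that, for every large $m'$, some product of $l$ positive-degree classes pulled back from $SO(m')$ by $A\oplus I$ is nonzero. Then
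\begin{equation}\label{eq:cup}
\kappa(A)\ge l+1 .
\end{equation}
Indeed, for large $m'$ such classes restrict to zero on an open set where $A$ is trivial. If $l$ of these sets covered the space, the product would vanish.

\subsection{All displacements measured}

Consider oscillators
\begin{equation}\label{eq:osc}
\ddot q=g(q,\dot q,\mu,u),\qquad y=q\in\R^d,
\end{equation}
with any number of inputs, and put $m=2d-1$. The section $q_1=0$ has coordinates $a=\dot q_1$ and $r=(\dot q_2,q_2,\dots,\dot q_d,q_d)$. Limit cycles are zeros of $\cF(\mu,a,r)=(a,r)-P(a,r,\mu)$. On the circle, the Jacobian of $\cF$ with respect to $(\eta,r)$ is the $m\times m$ matrix
\[
J_0=\begin{pmatrix}G_\eta\cF_a+\mu_\eta\cF_\mu&\cF_r\end{pmatrix},\qquad G_\eta=\tilde\mu-\mu_0,\quad\mu_\eta=-(\tilde a-G_0).
\]
By Cramer's rule, $\bm t=\big(\det(\cF_a\ \cF_r),-\det(\cF_\mu\ \cF_r)\big)^T$ is tangent to the branch in the $(\mu,a)$ plane, and
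\[
\det J_0=\bm t^T\begin{pmatrix}\tilde\mu-\mu_0\\\tilde a-G_0\end{pmatrix}.
\]
This is the exact counterpart of the scalar product in Eq.~(36) of \cite{gourc}. A target is \emph{forward} if it is positive, that is, if the oriented branch leaves the disc there.

Let $N(d)$ be the least number such that every compact family of forward targets of systems (\ref{eq:osc}) is covered by $N(d)$ tunings. The tunings may depend on the family. Let $\kappa_m$ be the value of $\kappa$ for the function $U\mapsto U$ on $SO(m)$.

\begin{theorem}\label{th:count}
For targets satisfying (H1)--(H3), $N(d)=\kappa_{2d-1}$. In particular,
\[
N(1)=1,\quad N(2)=4,\quad N(3)=9,\quad N(4)=12,\quad N(5)=21 .
\]
If $2^{v_2(j)}$ denotes the largest power of two dividing $j$, then for every $d$
\begin{equation}\label{eq:bounds}
1+\sum_{j=1}^{2d-2}2^{v_2(j)}\le N(d)\le2d^2-3d+2,
\end{equation}
and the left side is $d\log_2d+O(d)$.
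\end{theorem}

\begin{proof}
\emph{Upper bound.} The map
\[
z\mapsto\big(\alpha(0)z,\alpha_y'(0)z\big)=\big(\delta q,\ \mu_\eta\delta\eta,\ G_\eta\delta\eta,\ \delta\tau,\ T\delta\dot q+\dot{\tilde q}(0)\delta\tau\big)
\]
is injective. Its coefficients are determined by the Markov parameters at $\theta=0$, since
\[
T=\alpha_\tau\beta_\tau,\quad\mu_\eta=\alpha_\mu\beta_\eta,\quad G_\eta=\alpha_G\beta_\eta,\quad T\dot{\tilde q}(0)=-\alpha_y\beta_\tau' .
\]
Thus $\Sigma=I$ in Lemma \ref{le:equiv}. The matrices $M$ and $\cO$ are themselves functions on $\bar X$, and $[J]=[I-M]$ by (R3).

The $q_1$ row and the $\tau$ column of $M$ vanish. So $I-M$ is block triangular, with two diagonal entries equal to one and a diagonal block in the variables $(a,r,\eta)$. Subtracting the first row of this block from the last gives, by Eq.~(\ref{eq:arc}),
\[
\begin{pmatrix}\cF_a&\cF_r&\mu_\eta\cF_\mu\\-1&0&G_\eta\end{pmatrix}.
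\]
Add $G_\eta$ times the first column to the last. The last row becomes $(-1,0,0)$, and the complementary block is $J_0$ up to a permutation of columns. Hence $J_0$ is a function on $\bar X$, $\det J=\det J_0$, and $[J]-[J_0]$ is trivial. For forward targets, polar decomposition deforms $J_0$ into a map to $SO(m)$. Therefore $\kappa(J)\le\kappa_m$, and Theorem \ref{th:main} gives $N(d)\le\kappa_m$.

\emph{Lower bound.} The equation $\ddot q+q=0$ has the $m$ first integrals
\[
w_1=\tfrac12(q_1^2+\dot q_1^2-\mu),\qquad w_{2j-2}=q_1q_j+\dot q_1\dot q_j,\qquad w_{2j-1}=\dot q_1q_j-q_1\dot q_j\quad(2\le j\le d).
\]
Let $W=\partial w/\partial\dot q$. For $U\in SO(m)$ and small $\epsilon>0$, consider
\begin{equation}\label{eq:cubic}
\ddot q+q=-2\epsilon W^TUw+u,\qquad u\in\R^d .
\end{equation}
The nonlinearity is odd and cubic. Every such system has the branch $q=(\sqrt\mu\sin t,0,\dots,0)$, on which $w=0$. Take the cycle at $\mu=a=1$, with $(\mu_0,G_0)=(1-\Delta,1)$ and $\tilde\eta=0$. Assumption (H1) is clear. Assumption (H3) holds because every coordinate is forced and measured.

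For $u=0$ we have exactly $\dot w=-2\epsilon WW^TUw$. On the cycle, the rows of $W$ are $\cos t\,\bm e_1^T$ and, for $j\ge2$, $\cos t\,\bm e_j^T$ and $-\sin t\,\bm e_j^T$. The mean of $2WW^T$ is therefore $I$. One lap multiplies $\delta w$ by $I-2\pi\epsilon U+O(\epsilon^2)$, uniformly in $U$. On the section, $\delta w=(\delta a,\delta r)$ at fixed $\mu$. Since $\mu_\eta=0$ and $G_\eta=\Delta$,
\[
J_0=2\pi\epsilon\,(U+O(\epsilon))\operatorname{diag}(\Delta,1,\dots,1).
\]
For small $\epsilon$ these are forward targets, and $[J_0]=[U]$ on $X=SO(m)$. Hence $\kappa(J)\ge\kappa_m$ and $N(d)\ge\kappa_m$.

\emph{Values.} The ring $H^*(SO(m);\Z_2)$ is the tensor product of the rings $\Z_2[b_i]/(b_i^{p_i})$ over odd $i<m$. Here $b_i$ has degree $i$, and $p_i$ is the least power of two with $ip_i\ge m$. Restriction from $SO(m')$ is onto for $m'\ge m$ \cite[Section 3.D]{hatcher}. So Eq.~(\ref{eq:cup}) applies with
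\[
l=\sum_i(p_i-1)=\sum_{j=1}^{m-1}2^{v_2(j)}=(m-1)+\sum_{s\ge1}2^{s-1}\left\lfloor\frac{m-1}{2^s}\right\rfloor .
\]
This gives the left side of Eq.~(\ref{eq:bounds}) and its asymptotic form.

Let $\operatorname{cat}SO(m)+1$ be the least number of open sets, each contractible in $SO(m)$, that cover it. Then $\kappa_m\le\operatorname{cat}SO(m)+1$. Also $\operatorname{cat}SO(m)\le\dim SO(m)=m(m-1)/2$ \cite{clot}, which gives the right side. For $m=1,3,5,7,9$ we have $l=0,3,8,11,20$. These are also the values of $\operatorname{cat}SO(m)$: by dimension for $m\le3$, by \cite{james} for $m=5$, and by \cite{iwase} for $m=7,9$.
\end{proof}

Thus one tuning serves any compact family of forward targets with one degree of freedom, however strong the nonlinearity. By Proposition \ref{pr:nec}, a tuning can stabilize targets of only one direction, selected by the sign of $\det(I-K_1)$. This extends the sign rule of \cite{gourc} to the present controllers.

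For $d=2$, the first obstruction has a mechanical meaning. Let $U$ be the direct sum of $1$ and the plane rotation by an angle $\phi$. The second mode of Eq.~(\ref{eq:cubic}) is then in 1:1 internal resonance, with slow eigenvalues $-\epsilon e^{\pm i\phi}$. As $\phi$ makes one turn, its damping and detuning go once around zero. This loop is the nonzero element of $\pi_1(SO(m'))=\Z_2$ for all $m'\ge3$, so no single tuning covers it.

\subsection{Averaged controllers}

The controller of \cite{gourc} works in continuous time and is not of the form (\ref{eq:law}). The same lower bound nevertheless holds for averaged equations of its type, whatever filters and integrators are added.

Replace $w$ by $w-w^0$ in Eq.~(\ref{eq:cubic}), with $w^0\in\R^m$ small. The limit cycles are the sinusoids $w=w^0$, which do not depend on $U$. Let $Z$ collect the slow amplitudes, the relative phases and finitely many slow controller states. Since $w$ is constant over the fast phase, the averaged closed loop has the form
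\begin{equation}\label{eq:slow}
\dot Z=F_0(Z)+F_1(Z)\,U\,(w(Z)-w^0),
\end{equation}
with smooth $F_0,F_1$ independent of $U$ and $w^0$. We call the controller non-invasive if it has a rest state for each of these sinusoids. Precisely, there is a $C^1$ family $\tilde Z(w^0)$ with $F_0(\tilde Z(w^0))=0$ and $w(\tilde Z(w^0))=w^0$. For $d=1$, Eqs.~(20) and (28) of \cite{gourc} are an example.

\begin{proposition}\label{pr:avg}
Suppose that a list of non-invasive averaged controllers (\ref{eq:slow}) contains, for each $U\in SO(2d-1)$, one whose Jacobian at $\tilde Z(0)$, for $w^0=0$, has all its eigenvalues in the open left half-plane. Then the list has at least $N(d)$ members.
\end{proposition}

\begin{proof}
Fix one controller, and let $F_0'$, $w'$, $\tilde Z'$ denote Jacobians at the rest state for $w^0=0$. Non-invasiveness gives $F_0'\tilde Z'=0$ and $w'\tilde Z'=I$. The Jacobian of Eq.~(\ref{eq:slow}) therefore factors as
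\[
F_0'+F_1Uw'=(F_0'+F_1w')\big(I+\tilde Z'(U-I)w'\big).
\]
Consider the open set of $U$ where its eigenvalues lie in the left half-plane. There it is homotopic to $-I$ along a segment. The first factor is constant, and the second has class $[U]$ by (R3). Hence $U$ is trivial on this set, and at least $\kappa_m=N(d)$ such sets are needed.
\end{proof}

\subsection{One unmeasured degree of freedom}

\begin{theorem}\label{th:hidden}
For every $l\ge1$ there is a compact family of targets satisfying (H1)--(H3) that needs at least $l+1$ tunings. The systems are polynomial oscillators with two degrees of freedom, with one force input and one displacement output on the same coordinate. They all have the same branch of limit cycles, and $\det(I-M)$ has constant sign.
\end{theorem}

\begin{proof}
For $p$ on the unit sphere $S^l\subset\R^{l+1}$, put $c(q_1)=\sum_{j=0}^lp_jq_1^j$. With $\rho=q_1^2+\dot q_1^2-\mu$, consider
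\[
\ddot q_1+q_1=-\rho\dot q_1+\epsilon c(q_1)q_2+u,\qquad\ddot q_2-q_2=c(q_1)\rho,\qquad y=q_1 .
\]
Take the branch $q=(\sqrt\mu\sin t,0)$, with the same cycle and circle as for Eq.~(\ref{eq:cubic}). Assumption (H1) holds.

We check (H3) for $\epsilon>0$. By analyticity, vanishing to infinite order means vanishing identically. If $\delta q_1\equiv0$, then $c(\sin t)\delta q_2\equiv0$, so $\delta q_2\equiv0$. Next let $(\ell_1,\dots,\ell_4)$ be an adjoint solution, dual to $(q_1,\dot q_1,q_2,\dot q_2)$, with $\ell_2\equiv0$. The adjoint equations give
\[
\ell_1=-2c\,\ell_4\cos t,\qquad\dot\ell_1=-2c\,\ell_4\sin t,\qquad\dot\ell_4=-\ell_3 .
\]
Thus $\ell_1\cos t$ is constant, and it vanishes at $t=\pi/2$. Hence $\ell_1$, $\ell_4$ and $\ell_3$ vanish in turn.

Write $z=(z_1,z_2)$ with $z_2=(q_2,\dot q_2)$. At $\epsilon=0$ the matrix $M$ is block triangular, and its diagonal blocks $M_1,M_2$ do not depend on $p$. The first oscillator has nontrivial multiplier $e^{-2\pi}$ and its branch is transverse to the circle, so $I-M_1$ is invertible. The eigenvalues of $M_2$ are $e^{\pm2\pi}$. Therefore $I-M$ is invertible, with determinant of constant sign, for all $p$ and all $\epsilon$ in some interval $[0,\epsilon_0]$. We take $\epsilon=\epsilon_0>0$, and (H2) holds.

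The change $z_2\mapsto-z_2$ turns the system $p$ into the system $-p$. These targets are equivalent, so we may pull $J$ back to $\R P^l$. Define the isometry $E_pz=(z_1,p\otimes z_2)$. Both $E_pM\cO^+$ and $\cO E_p^T$ are even in $p$. By (R3), $[J]=[I-E_pME_p^T]$ on $\R P^l$. Letting $\epsilon$ decrease to zero in this last matrix and diagonalizing $M_2$ gives
\[
[J]=[I-M_1]+[I-e^{-2\pi}pp^T]+[I-e^{2\pi}pp^T]=[I-M_1]+[I-2pp^T].
\]
Multiply the reflection $I-2pp^T$ by a fixed reflection to obtain a rotation. When $p$ makes half a turn in a plane, this rotation makes a full turn. For $m'\ge\max(3,l+1)$, the generator of $H^1(SO(m');\Z_2)$ therefore pulls back to the generator of $H^1(\R P^l;\Z_2)$, whose $l$th power is nonzero. By Eq.~(\ref{eq:cup}), $\kappa(J)\ge l+1$, and Theorem \ref{th:main} concludes the proof.
\end{proof}

In each of the families used for the lower bounds, all targets produce the same signal $Y$. These bounds therefore persist if Eq.~(\ref{eq:law}) is replaced by a smooth causal nonlinear law with a smooth zero-control rest state $\xi=S(o)$. Indeed, its linearization at the common rest state is a single tuning.

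\section{Conclusion}

For non-invasive controllers with finite memory and fixed linear gains, and for compact families of targets satisfying (H1)--(H3), the existence of a common locally stabilizing tuning is decided by topology alone.
\begin{itemize}
\item The stable homotopy class of the shooting Jacobian is the only obstruction, and its category is the least number of tunings.
\item With one measured degree of freedom, the class reduces to the direction of continuation. This explains why system-independent rules are possible in \cite{gourc}.
\item With two measured degrees of freedom and a fixed direction, four tunings always suffice and are sometimes necessary. With three, the number is nine.
\item With an unmeasured degree of freedom, there is no uniform bound.
\end{itemize}

The lower bounds do not concern methods that identify the system or change their gains from one period to the next. The upper bounds are existence results. The construction uses narrow pulses, fast modulation of the bifurcation parameter and many slow integrators, and it gives no useful estimate of the basin of attraction or of the sensitivity to noise. How many tunings are needed under a bandwidth limit remains open.

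\begin{thebibliography}{99}

\bibitem{bs} D.~Barton and J.~Sieber. Systematic experimental exploration of bifurcations with noninvasive control. \emph{Physical Review E}, 87:052916, 2013.

\bibitem{clot} O.~Cornea, G.~Lupton, J.~Oprea, and D.~Tanr\'e. \emph{Lusternik--Schnirelmann Category}. American Mathematical Society, 2003.

\bibitem{davison} E.~J. Davison. Multivariable tuning regulators: the feedforward and robust control of a general servomechanism problem. \emph{IEEE Transactions on Automatic Control}, 21:35--47, 1976.

\bibitem{dewolff} B.~de Wolff and I.~Schneider. Geometric invariance of determining and resonating centers: odd- and any-number limitations of Pyragas control. arXiv:2103.09168, 2021.

\bibitem{farber} M.~Farber. Topological complexity of motion planning. \emph{Discrete and Computational Geometry}, 29:211--221, 2003.

\bibitem{fiedler} B.~Fiedler, V.~Flunkert, M.~Georgi, P.~H\"ovel, and E.~Sch\"oll. Refuting the odd-number limitation of time-delayed feedback control. \emph{Physical Review Letters}, 98:114101, 2007.

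\bibitem{gourc} E.~Gourc, R.~Caron, F.~Silva, C.~Vergez, and B.~Cochelin. Theoretical analysis of a derivative free control based continuation algorithm with path following capability for autonomous systems. arXiv:2505.02262, 2025.

\bibitem{hatcher} A.~Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.

\bibitem{hooton} E.~W. Hooton and A.~Amann. Analytical limitation for time-delayed feedback control in autonomous systems. \emph{Physical Review Letters}, 109:154101, 2012.

\bibitem{iwase} N.~Iwase, M.~Mimura, and T.~Nishimoto. Lusternik--Schnirelmann category of non-simply connected compact simple Lie groups. \emph{Topology and its Applications}, 150:111--123, 2005.

\bibitem{james} I.~M. James and W.~Singhof. On the category of fibre bundles, Lie groups, and Frobenius maps. \emph{Contemporary Mathematics}, 227:177--189, 1999.

\bibitem{jonckheere} E.~A. Jonckheere. \emph{Algebraic and Differential Topology of Robust Stability}. Oxford University Press, 1997.

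\bibitem{karoubi} M.~Karoubi. \emph{K-Theory: An Introduction}. Springer, 1978.

\bibitem{kvalheim} M.~D. Kvalheim. Obstructions to asymptotic stabilization. arXiv:2205.07840, 2022.

\bibitem{luo} L.~Luo and D.~Miller. Near optimal LQR performance for uncertain first order systems. In \emph{Mathematical Theory of Networks and Systems}, 2002.

\bibitem{martensson} B.~M{\aa}rtensson. The unmixing problem. \emph{IMA Journal of Mathematical Control and Information}, 8:367--377, 1991.

\bibitem{miller} D.~E. Miller. Near optimal LQR performance for a compact set of plants. \emph{IEEE Transactions on Automatic Control}, 51:1423--1439, 2006.

\bibitem{nakajima} H.~Nakajima. On analytical properties of delayed feedback control of chaos. \emph{Physics Letters A}, 232:207--210, 1997.

\bibitem{raze} G.~Raze, G.~Abeloos, and G.~Kerschen. Experimental continuation in nonlinear dynamics: recent advances and future challenges. \emph{Nonlinear Dynamics}, 2024. arXiv:2408.00138.

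\bibitem{sieber} J.~Sieber. Generic stabilizability for time-delayed feedback control. \emph{Proceedings of the Royal Society A}, 472:20150593, 2016.

\bibitem{sk} J.~Sieber and B.~Krauskopf. Control based bifurcation analysis for experiments. \emph{Nonlinear Dynamics}, 51:365--377, 2008.

\bibitem{silverman} L.~M. Silverman and H.~E. Meadows. Controllability and observability in time-variable linear systems. \emph{SIAM Journal on Control}, 5:64--73, 1967.

\end{thebibliography}

\end{document}
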